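# Dynamic Pricing with Misspecified Analytic Demand: Regret Exponent 5/8 in Polynomial Time, and a Conditional Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

When demand is linear in price, random price shocks let a seller with a misspecified model compete efficiently with the best model in her class, at regret $O(\sqrt N)$ over $N$ periods. We study this question for generalized linear and discrete choice models. We assume a fixed number of products, i.i.d. features, bounded revenue that is analytic in price, and analytic pricing rules whose features and $m$ parameters have bounded Euclidean norm. Demand may depend on the features arbitrarily. Exponential time gives regret $\tilde O(\sqrt{mN})$. For every fixed $\kappa>0$, we give a polynomial-time algorithm with regret $O(N^\kappa\min\{m^{1/8}N^{5/8},N^{2/3}\})$. We then consider polynomial-time policies with regret $\mathrm{poly}(m)N^\alpha$. The standard noisy XOR assumption rules out $\alpha<3/5$. A planted Gaussian assumption, which we introduce and verify for low-degree tests, rules out $\alpha<5/8$.

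Keywords: revenue management; pricing; misspecification; discrete choice; computational complexity.

## 1 Introduction

A seller who prices from features rarely knows how they affect demand. Nambiar, Simchi-Levi and Wang [NSW16] showed that the resulting model error makes her own prices endogenous, so that ordinary regression can converge to the wrong pricing rule. Their Random Price Shock (RPS) algorithm corrects this. It runs in polynomial time and earns within $O(\sqrt N)$ of the best linear model, however nonlinear the feature effect is.

Their argument uses linearity in price, which turns lost revenue into squared prediction error. They leave open the cases of nonlinear price response, generalized linear models, and discrete choice among several products. In those cases the best-fitting model need not earn the most, and revenue need not be concave in the model's parameters.

This paper asks what misspecification costs in such models. We find that the statistical cost is still of order $\sqrt N$, up to logarithmic factors. Computation, however, changes the exponent under the hardness assumptions of Section 4. Section 1.1 reviews earlier work, and Section 1.2 summarizes the results.

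### 1.1 Literature Review

Most results on nonlinear contextual demand assume that the feature model is correct. Examples include multinomial logit pricing [ZHS+26] and pricing with a linear valuation index and unknown noise [XW26, GZMZ26]. Besbes and Zeevi [BZ15] allow a wrong price model, but have no features. Regression-based contextual bandit methods tolerate misspecification at the cost of a regret term linear in $N$ [FGMZ20].

Three lines of work compete with the best rule in a class without assuming a correct model.

- *Enumeration.* Xu and Wang [XW22] obtain regret $\tilde O(m^{1/3}N^{2/3})$ against linear rules for arbitrary valuations, in time exponential in $m$. The method of [AHK+14] replaces enumeration by a policy optimization oracle.
- *Convexity.* Saha et al. [SNNJ21] obtain regret $\tilde O(\min\{\sqrt{mN},N^{3/4}\})$ for a scalar decision with convex loss. Logit revenue is not concave in price in general.
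- *Kernels.* Polynomial kernels learn norm-bounded sigmoidal predictors from fully observed data [SSS11, GKKT17]. The exponent in their sample bounds grows with the norm bound.

We borrow the least squares bandit estimator of [DHK07], the coverage principle of [AHK+14], offset empirical processes [LRS15], and spectral bounds on tensors arranged as matrices [BM16]. Our lower bounds use pseudorandom labels, following [DLS14], and modify the "parallel pancakes" distribution of [DKS17].

### 1.2 Overview of Contributions

For the model of Section 2, we establish the following.

| Policies | Regret | Status |
|---|---|---|
| Exponential time | $\tilde O(\sqrt{mN})$ | Proposition 1 |
| All | $\Omega(\min\{\sqrt{mN},N^{2/3}\})$ | Proposition 1 |
| Polynomial time | $O(N^\kappa\min\{m^{1/8}N^{5/8},N^{2/3}\})$ | Theorem 1, unconditional |
| Polynomial time | no bound $\mathrm{poly}(m)N^{\alpha}$, $\alpha<3/5$ | Theorem 2, under Assumption 1 |
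| Polynomial time | no bound $\mathrm{poly}(m)N^{\alpha}$, $\alpha<5/8$ | Theorem 2, under Assumption 2 |

Proposition 1 uses standard arguments and serves as a baseline. The main new ingredient is a data-dependent convex relaxation of the pricing rules. It represents each monomial by a block diagonal matrix, with one block of small dimension and another of small variance. The exponent $5/8$ comes from balancing these blocks against the cost of price shocks.

**Notations**

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The trace norm is the sum of the singular values. The notation $\tilde O$ hides powers of $\log N$.

Given the algorithm's parameter $\kappa$, we write $a\lesssim b$ if $a\le CN^{c\kappa}b$. Here $c$ is absolute, and $C$ depends only on $\kappa$ and the model constants. In particular, powers of $\log N$ are $\lesssim1$.

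## 2 Model

A firm sells $k$ products in periods $i=1,\dots,N$. At the start of period $i$ it observes $w_i=(X_i,B_i)$. The feature matrix $X_i\in\mathbb R^{q\times m}$ has rows of norm at most one. The admissible price set $B_i\subseteq[0,1]^k$ is a box with sides at least $h>0$.

The firm chooses $p_i\in B_i$ and observes revenue
$$r_i=p_i^TD(p_i,w_i,\epsilon_i)\in[0,1],$$
where the demand function $D$ is unknown and $\epsilon_i$ is hidden. The pairs $(w_i,\epsilon_i)$ are i.i.d. Within a period, the features, price set and hidden shock may be arbitrarily dependent.

Let $r(w,p)$ be the expected revenue at price $p$ given $w$. We assume that $r(w,\cdot)$ extends holomorphically to all complex points within sup-norm distance $\tau$ of its price box, with modulus at most $\bar r$. Its dependence on $w$ need only be measurable.

The seller's demand models prescribe prices
$$\psi(X_i\theta),\qquad \theta\in\mathbb R^m,\quad\|\theta\|\le1,$$
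where $\psi:[-1,1]^q\to\mathbb R^k$ is known and real analytic. Any other fixed norm bound can be absorbed into $\psi$. The *model constants* are $k,q,h,\tau,\bar r$ and $\psi$.

**Example: Logit Choice with Hidden Quality**

Suppose the seller models the utility of product $j$ as $a_j-b_jp_j$. The coefficients are affine in coordinates of $X_i\theta$, with $b_j$ bounded away from zero. The optimal multinomial logit prices are
$$p_j=1/b_j+z,\qquad\text{where}\quad z=\sum_j b_j^{-1}e^{a_j-1-b_jz}.$$
They are analytic in the coefficients, by the implicit function theorem.

Suppose the actual customer follows a logit model whose qualities and price sensitivities are arbitrary functions of $(w_i,\epsilon_i)$, with sensitivities in $[0,\bar b]$. When $|\mathrm{Im}\,p_j|\le\pi/(4\bar b)$ for all $j$, the moduli of the choice probabilities sum to at most $\sqrt2$. Thus the analyticity assumption holds for every such market.

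### 2.1 Demand Learning and Pricing Policies

A policy chooses $p_i$, possibly at random, from $w_i$ and past observations. Its prices need not have the form $\psi(X_i\theta)$. We call a vector $\theta$ in the unit ball *feasible* if $\psi(X_i\theta)\in B_i$ almost surely, and define
$$\mathrm{Regret}(N)=\sup_{\theta\text{ feasible}}N\,\mathrm E\,r(w_1,\psi(X_1\theta))-\sum_{i=1}^N\mathrm E\,r_i.$$

Running times count arithmetic operations. As usual, we treat singular value decomposition, projection onto an explicitly given polytope, and elementary random sampling as polynomial-time primitives. We assume that the Taylor coefficients of $\psi$ through order $L$ at a given point can be computed in time $2^{O(L)}$.

## 3 Lifted Price Shock Algorithm

The Lifted Price Shock (LPS) algorithm replaces $\theta$ by a matrix $y$ on which revenue depends linearly. Each matrix proposes moments for a random price, and the seller draws a price whose moments are as close as possible to the proposal.

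**Price moments.** Rescale each price box to $[-1,1]^k$. Write $t$ for the rescaled price and $\psi_w$ for the rescaled rule. Let $\phi(t)\in\mathbb R^\ell$ list the products of normalized Legendre polynomials of degree at most $K$ in each variable, starting with the constant $1$. Put $\Phi=\phi\phi^T$. Then $\ell=(K+1)^k$, $\|\phi\|\le\ell$ on the cube, and $\Phi$ has mean $I$ under the uniform distribution.

Bounded holomorphic functions have geometrically convergent Legendre expansions. We can therefore choose $K=O(\log N)$ so that the Legendre coefficient vector $\rho(w)$ satisfies
$$|r(w,t)-\rho(w)^T\phi(t)|\le N^{-3},\qquad\|\rho(w)\|\le1.\tag{1}$$
Let $\mathcal M$ be the convex hull of the matrices $\Phi(t)$ over a grid of mesh $2/N$. Markov's inequality for polynomial derivatives gives $\mathrm{dist}(\Phi(t),\mathcal M)\lesssim1/N$ throughout the cube.

**Local expansions.** Draw a pool $\theta_1,\dots,\theta_M$ independently from $\mathcal N(0,\varsigma^2I)$. For pool member $e$, let $u_e$ be $X\theta_e$ clipped to $[-1,1]^q$. Write the order-$L$ Taylor polynomial of $\Phi\circ\psi_w$ at $u_e$ as
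$$\sum_{|\alpha|\le L}C_{e,\alpha}(w)u^\alpha.$$
Set all coefficients to zero if $\psi_w(u_e)$ is at sup-norm distance greater than $\delta_0/2$ from the cube. Lemma 1 specifies $\delta_0$, $\varsigma$, $L=O(\log N)$ and $M=N^{O(1)}$.

**The lift.** Let $\mathcal F=\bigoplus_{l=0}^L(\mathbb R^m)^{\otimes l}$, with degree-zero unit vector $\mathbf 1$. Define
$$v_\theta=(1,\theta,\dots,\theta^{\otimes L}),\qquad y_\theta=\big((1,\theta)\otimes v_\theta\big)v_\theta^T.$$
The matrix $y_\theta$ belongs to the trace norm ball $\mathcal Y$ of radius $2(L+1)$.

Write a monomial of degree $l\ge1$ as $(X\theta)^\alpha=\prod_{j=1}^l\theta^Tx_j$, where the $x_j$ are rows of $X$ in a fixed order. Its *partial products* are
$$f_j=x_1\otimes\cdots\otimes x_j,\qquad f'_j=x_{j+1}\otimes\cdots\otimes x_l,\qquad f_0=f'_l=\mathbf 1.$$
Set $T_0(X)=((1,0)\otimes\mathbf 1)\mathbf 1^T$ and
$$T_\alpha(X)=\sum_{j=1}^l\big((0,x_j)\otimes f_{j-1}\big)f_j'^{\,T}-\sum_{j=1}^{l-1}\big((1,0)\otimes f_j\big)f_j'^{\,T}.$$
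For an orthogonal projection $P$ on $\mathcal F$ that fixes $\mathbf 1$, put $P^\perp=I-P$ and
$$J_P(T)=(I\otimes P)TP-(I\otimes P^\perp)TP^\perp.$$
This operation deletes the off-diagonal blocks and changes the sign of one diagonal block. Nevertheless, Lemma 2 shows that
$$\langle J_P(T_\alpha(X)),y_\theta\rangle=(X\theta)^\alpha.\tag{2}$$
We are therefore free to choose $P$ from the data. The moments proposed by $y$ are
$$S_e(y,w)=\sum_{|\alpha|\le L}C_{e,\alpha}(w)\,\langle J_P(T_\alpha(X)),y\rangle.$$
We write $s_e(y,w)$ for the first column of this matrix.

**Algorithm 1** Lifted Price Shock (LPS) algorithm.

Draw the pool. Epoch $j=0,1,\dots$ has $n_j=2^j$ periods and shock probability
$$\gamma_j=\tfrac12\min\{m^{1/8}n_j^{-3/8},\,n_j^{-1/3}\}.$$

*At the start of epoch $j$:*

1. If $j=0$, let $P$ project onto $\mathbf 1$, set $\hat R_e=0$, and go to step 3. Otherwise put $n=n_{j-1}$ and $d=\lceil(n/m^3)^{1/8}\rceil$. Form $\sum ff^T$ over all partial products from the preceding epoch. Let $P$ project onto the span of $\mathbf 1$ and the top $d$ eigenvectors, omitting those with eigenvalue zero.
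2. Summing over the preceding epoch, define the pessimistic revenue estimates
$$\hat R_e(y)=\frac1n\sum_i\Big[\hat\rho_i^Ts_e(y,w_i)-\frac{\gamma_{j-1}}2\,s_e(y,w_i)^T\Sigma_i^{-1}s_e(y,w_i)\Big].$$
3. Reset $y_e=0$ and $\omega_e=1/M$ for every $e$.

*In each period $i$ of epoch $j$:*

4. Observe $w_i$. Project each $S_e(y_e,w_i)$ onto $\mathcal M$, obtaining $\bar S_e=\int\Phi\,d\nu_e$ for a distribution $\nu_e$ on the grid.
5. Draw the rescaled price $t_i$ from $(1-\gamma_j)\sum_e\omega_e\nu_e+\gamma_j\mathrm{Unif}([-1,1]^k)$. Observe $r_i$, and record
$$\Sigma_i=(1-\gamma_j)\sum_e\omega_e\bar S_e+\gamma_jI,\qquad\hat\rho_i=r_i\Sigma_i^{-1}\phi(t_i).$$
6. Define the concave functions
$$G_{e,i}(y)=\hat R_e(y)+\gamma_j\,\mathrm{tr}\big(\Sigma_i^{-1}S_e(y,w_i)\big)-(\ell+1)\,\mathrm{dist}(S_e(y,w_i),\mathcal M).$$
7. Multiply $\omega_e$ by $\exp(G_{e,i}(y_e)/\sqrt{n_j})$ and normalize. Move $y_e$ along a supergradient of $G_{e,i}$ with step size $1/\sqrt{n_j}$, and project onto $\mathcal Y$.

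The second term of $G_{e,i}$ rewards rules that the current price distribution covers poorly. The third penalizes moments that no price distribution can deliver. Revenue observations affect prices only from the next epoch onward.

### 3.1 Theoretical Analysis

**Theorem 1.** *Fix the model constants of Section 2 and any $\kappa>0$. Algorithm 1 runs in time polynomial in $m$ and $N$, and satisfies*
$$\mathrm{Regret}(N)\le CN^{c\kappa}\min\{m^{1/8}N^{5/8},\,N^{2/3}\}.$$
*Here $c$ is absolute. The constant $C$ and the degree of the running time depend only on $\kappa$ and the model constants.*

Replacing $\kappa$ by $\kappa/c$ gives the form in the abstract. The proof bounds the net cost of an epoch of length $n$ essentially by
$$\gamma n+\frac H\gamma+\sqrt{\frac n\gamma\Big(\frac{md}H+\frac1d\Big)}.$$
The first term pays for shocks. The second pays for estimating the $H$ leading directions of the lifted problem. The last covers the remaining directions, with one summand for each diagonal block. For $m^3\le n$, optimizing over $\gamma,H,d$ gives $m^{1/8}n^{5/8}$.

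**Comparison with the statistical rate**

**Proposition 1.** *In the model of Section 2, a policy with running time $N^{O(m)}$ has regret $\tilde O(\sqrt{mN})$. For $m$ and $N$ above an absolute constant, every policy has regret $\Omega(\min\{\sqrt{mN},N^{2/3}\})$ on some instance of the one-product model of Section 4.*

Thus LPS is unconditionally optimal up to the factor $N^{c\kappa}$ when $m\ge N^{1/3}$. The next section concerns the gap for smaller $m$.

## 4 Lower Bounds for Polynomial-Time Policies

### 4.1 Model and Assumptions

The lower bounds need only one product with binary purchases and decreasing demand. Prices lie in $[1/2,1]$, the rules are linear with $q=1$ and $\psi(u)=(3+u)/4$, and $\tau=\bar r=1$.

Call a testing problem *hard* if no randomized algorithm running in time polynomial in $m$ has both error probabilities tending to zero.

**Assumption 1 (noisy XOR).** *For infinitely many even $l$, the following problem is hard. We observe $n=m^{l/2-1}$ independent uniform $l$-subsets $E_j\subseteq\{1,\dots,m\}$, with labels $\chi_j$. Under the null, the labels are independent uniform signs. Under the alternative, $\chi_j=\prod_{a\in E_j}z_a$ for a hidden uniform $z\in\{\pm1\}^m$, and each label is flipped independently with probability $1/10$.*

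This is a standard form of the sparse noisy linear equations assumption [Ale03]. See [FPV15] for supporting statistical query bounds.

For the second assumption, let $\mathrm{He}_l$ be the monic Hermite polynomial for the standard Gaussian, and put $\delta=m^{-l/4}$. For $\chi=\pm1$, let $\mu_\chi$ be the measure on the $l$ roots of $\mathrm{He}_l-\chi\delta$ that matches the Gaussian moments through degree $l-1$.

At $\delta=0$ this is Gaussian quadrature, which has positive weights and matches moments through degree $2l-1$. The nodes and weights are smooth in $\delta$ near zero. Hence $\mu_\chi$ is a probability measure for large $m$.

**Assumption 2 (labeled pancakes).** *For infinitely many multiples $l$ of four, the following problem is hard. We observe $n=m^{l-1}$ pairs $(Z_j,\chi_j)$, with independent uniform signs $\chi_j$. Under the null, the $Z_j$ are independent standard Gaussian vectors in $\mathbb R^m$, independent of the labels. Under the alternative, there is a hidden uniform unit vector $\theta$, and each component $\theta^TZ_j$ is independently replaced by*
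$$\sqrt{1-\sigma^2}\,\zeta_j+\sigma\zeta'_j,\qquad\zeta_j\sim\mu_{\chi_j},\quad\zeta'_j\sim\mathcal N(0,1),\quad\sigma=\delta/m.$$

Assumption 2 is our labeled variant of the problem in [DKS17]. We do not derive it from a standard cryptographic assumption. The following result gives the customary low-degree evidence for it [KWB19], but does not prove it.

**Proposition 2.** *Fix $l$ in Assumption 2, and let subscripts $0$ and $1$ denote the null and the alternative. Uniformly over polynomials $F$ of degree at most $m^{1/(2l)}$ in the $Z_j$, with coefficients depending arbitrarily on the labels,*
$$|\mathrm E_1F-\mathrm E_0F|=o(1)\sqrt{\mathrm{Var}_0F}.$$

### 4.2 Theoretical Analysis

**Theorem 2.** *Suppose a polynomial-time policy has regret at most $Cm^aN^\alpha$ on every instance of Section 4.1, for constants $C,a,\alpha$. Under Assumption 1, $\alpha\ge3/5$. Under Assumption 2, $\alpha\ge5/8$.*

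Theorems 1 and 2 show that, under Assumption 2, the infimum of the attainable exponents is exactly $5/8$.

The hard markets have many customer types, each carrying a weak price signal. One linear rule exploits almost all of the signals. To an efficient seller they look independent, and the horizon is too short to learn them separately.

## 5 Conclusion

Under the assumptions of Section 2, a seller can compete in polynomial time with her best generalized linear or logit choice model, even when its feature effects are wrong. Her regret exponent can be arbitrarily close to $5/8$. Under noisy XOR hardness, the square-root guarantee of RPS cannot extend to all analytic demand with running time and regret polynomial in $m$.

Three limitations remain. The running time has a large degree, so LPS is not a practical algorithm as stated. The hard instances perturb unit-elastic demand, and we have not shown hardness within the logit family. Finally, Theorem 1 requires Euclidean bounds, whereas [NSW16] uses $\ell_1$ and $\ell_\infty$ bounds. Our result therefore complements theirs in the linear case.

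## A Appendix: Proofs for Theoretical Analysis

We use three standard inequalities for sums of $n$ independent centered terms.

- **Bounded differences.** For Hilbert space terms of norm at most $b$, the sum has norm at most $b\sqrt n(1+\sqrt{2x})$ with probability at least $1-e^{-x}$.
- **Matrix Bernstein** [Tro15, Theorem 6.1.1]. Let $W$ be a sum of $d_1\times d_2$ terms of operator norm at most $b$. Put $v=\max\{\|\mathrm EWW^T\|_{\rm op},\|\mathrm EW^TW\|_{\rm op}\}$. Then $\mathrm E\|W\|_{\rm op}\le\sqrt{2v\log(d_1+d_2)}+\frac b3\log(d_1+d_2)$.
- **Talagrand's inequality** [KR05]. Let $Z$ be a separable supremum of real sums, each with variance at most $v$ and terms bounded by $b$. Then $Z\le2\mathrm EZ+C(\sqrt{vx}+bx)$ with probability at least $1-e^{-x}$, for an absolute constant $C$.

### A.1 Proof of Theorem 1

*Proof.* Fix a feasible $\theta$. Let $R^*$ be its expected revenue per period, and put $t_i^*=\psi_{w_i}(X_i\theta)$. Condition on a pool containing the member $e^*$ of Lemma 1. The complementary event contributes at most one to regret.

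Define the coverage cost of the benchmark in epoch $j$ by
$$V_j=\mathrm E\sum_{i\in\text{epoch }j}\phi(t_i^*)^T\Sigma_i^{-1}\phi(t_i^*)\ge0.$$
Consider an epoch $j\ge1$, possibly incomplete. With its projection $P$ held fixed, let $R_e(y)=\mathrm E_w[\rho(w)^Ts_e(y,w)]$.

**Online updates.** Let $\Lambda\ge1$ bound the values and supergradient norms of all $G_{e,i}$ on $\mathcal Y$. By Lemma 3, we can take $\mathrm E\Lambda^2\lesssim1$.

With step size $\eta$, projected gradient ascent has regret at most $\|y_\theta\|^2/(2\eta)+\eta n_j\Lambda^2/2$ against $y_\theta$ [Zin03]. Exponential weights has regret at most $(\log M)/\eta+\eta n_j\Lambda^2/2$ [CBL06]. Both bounds hold for every realized sequence. Hence
$$\mathrm E\sum_i\Big[G_{e^*,i}(y_\theta)-\sum_e\omega_{e,i}G_{e,i}(y_{e,i})\Big]\lesssim\sqrt{n_j}.\tag{3}$$

**The seller's revenue.** Suppress the period index on the iterates, and put $\Delta_e=\|S_e(y_e,w_i)-\bar S_e\|$. The definition of $\Sigma_i$ gives
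$$\|\gamma_j\Sigma_i^{-1}\|\le\ell,\qquad\sum_e\omega_e\mathrm{tr}(\Sigma_i^{-1}\bar S_e)\le2\ell.$$
Therefore
$$\sum_e\omega_eG_{e,i}(y_e)\le\sum_e\omega_e[\hat R_e(y_e)-\Delta_e]+2\ell\gamma_j.$$

By Lemma 3, replacing $\hat R_e$ with $R_e$ costs $\lesssim\gamma_{j-1}\le2\gamma_j$ in expectation. The iterates and $P$ are determined before $w_i$ is drawn. In expectation we may thus replace $R_e(y_e)$ with $\rho(w_i)^Ts_e(y_e,w_i)$. By (1),
$$\rho(w_i)^Ts_e(y_e,w_i)-\Delta_e\le\int r(w_i,t)\,d\nu_e(t)+N^{-3}.$$
The uniform shock loses at most $\gamma_j$. Consequently,
$$\mathrm E\sum_e\omega_eG_{e,i}(y_e)-\mathrm E\,r_i\lesssim\gamma_j.\tag{4}$$

**The benchmark.** By (2) and Lemma 1, the matrix $S_{e^*}(y_\theta,w_i)$ does not depend on $P$, and its expected distance from $\Phi(t_i^*)$ is $\lesssim N^{-3}$. Also, (1) shows that the conditional mean $\bar\rho_i$ of $\hat\rho_i$, given the past and $w_i$, satisfies
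$$\|\bar\rho_i-\rho(w_i)\|\le\ell N^{-3}\|\Sigma_i^{-1}\|_{\rm op}\lesssim N^{-2}.\tag{5}$$
Substituting into the definitions of $\hat R$ and $G$ gives
$$R^*-\frac{\gamma_{j-1}V_{j-1}}{2n_{j-1}}+\gamma_j\mathrm E\big[\phi(t_i^*)^T\Sigma_i^{-1}\phi(t_i^*)\big]-\mathrm E\,G_{e^*,i}(y_\theta)\lesssim\frac1N.\tag{6}$$

**Summing over epochs.** Epoch $j$ has at most $2n_{j-1}$ periods, and $\sqrt{n_j}\le2\gamma_jn_j$. By (3), (4) and (6), its regret $\mathrm{Reg}_j$ satisfies
$$\mathrm{Reg}_j+\gamma_jV_j-\gamma_{j-1}V_{j-1}\lesssim\gamma_jn_j.$$
The coverage costs telescope. Since $V_0\lesssim1$ and the last coverage cost is nonnegative,
$$\mathrm{Regret}(N)\lesssim\sum_j\gamma_jn_j\lesssim\min\{m^{1/8}N^{5/8},N^{2/3}\}.$$

**Running time.** The algorithm never needs coordinates for all of $\mathcal F$. Every vector it uses in that space lies in the span of the $\lesssim N$ partial products observed so far. Their inner products are zero or are products of inner products of feature rows. An orthonormal basis for this span can therefore be maintained in polynomial time.

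In this basis, each iterate has $\lesssim mN^2$ entries. Projection onto $\mathcal Y$ shrinks singular values, so it does not enlarge row or column spaces. The pool and the price grid have polynomial size, and the Taylor expansions have order $O(\log N)$. □

### A.2 Proof of Theorem 2

*Proof.* We first turn a labeled sample into a market. Take vectors $x_1,\dots,x_n$ in the unit ball, signs $\chi_j$, a polynomial $g$, and $c\in(0,1]$. In each period, a uniform type $j$ arrives with feature vector $x_j$. At price $p$ it buys with probability $\pi_j(p)/p$, where
$$\pi_j(p)=\tfrac14+\beta\big(2c\chi_jg(u)-g(u)^2\big),\qquad u=4p-3.\tag{7}$$

Choose $\beta\in(0,1/26]$ small enough that the perturbation has modulus at most $1/16$ within complex distance one of $[1/2,1]$. This choice depends only on the degree of $g$ and a bound on its coefficients. Cauchy's estimate gives $|\pi_j'|\le1/16$ on $[1/2,1]$. Demand is therefore decreasing and lies in $[1/8,3/4]$, so the market belongs to the model of Section 4.1.

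Let $Y=\sum_i(\pi_{j_i}(p_i)-1/4)$. Always $Y\le\beta c^2N$. Suppose that some $\|\theta\|\le1$ satisfies
$$\frac1n\sum_j\big(g(\theta^Tx_j)-c\chi_j\big)^2\le\frac{c^2}2.\tag{8}$$
Its rule earns at least $1/4+\beta c^2/2$ per period. Thus
$$\mathrm EY\ge\tfrac12\beta c^2N-Cm^aN^\alpha.\tag{9}$$

Set $N=n/(mc^4)$. Our test simulates the policy, computes $Y$ from the known labels, and accepts with probability $Y_+/(\beta c^2N)$. In both constructions below, $n\ge m$ and $n^2\le N$.

Under the null, Lemma 4 bounds the acceptance probability by $O(m^{-1/2})$. If (8) holds and $m^aN^\alpha=o(c^2N)$, then (9) makes it at least $1/3$ for large $m$. Repeating the simulation $\lceil\log m\rceil$ times, and accepting if any run accepts, makes both errors tend to zero. For fixed $l$, this takes polynomial time. It remains to verify these two conditions.

**Noisy XOR.** Put $x_j=1_{E_j}/\sqrt l$ and $\theta=z/\sqrt m$. A product of $l$ signs is a polynomial $Q$ of their sum, of degree at most $l$. Take
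$$g(u)=m^{-l/2}Q(\sqrt{lm}\,u),\qquad c=m^{-l/2}.$$
The coefficients of $g$ are bounded independently of $m$. Under the alternative, the left side of (8) is $(0.4+o(1))c^2$ with probability tending to one. Moreover,
$$N=m^{5l/2-2},\qquad c^2N=m^{3l/2-2}.$$
If $\alpha<3/5$, then $m^aN^\alpha=o(c^2N)$ for every sufficiently large $l$. This contradicts Assumption 1.

**Labeled pancakes.** Put $x_j=Z_j/(2\sqrt m)$. Under either hypothesis, all these vectors lie in the unit ball with probability tending to one. Otherwise the test rejects. Take
$$g(u)=m^{-l/2}\mathrm{He}_l(2\sqrt m\,u),\qquad c=m^{-l/2}\delta=m^{-3l/4}.$$
Again the coefficients are bounded independently of $m$. Under the alternative, with probability tending to one,
$$\mathrm{He}_l(\theta^TZ_j)=\chi_j\delta+O(\sigma\log m)\qquad\text{for all }j.$$
Since $\sigma=\delta/m$, this implies (8). Now
$$N=m^{4l-2},\qquad c^2N=m^{5l/2-2}.$$
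If $\alpha<5/8$, then $m^aN^\alpha=o(c^2N)$ for every sufficiently large $l$. This contradicts Assumption 2. □

### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take a $1/N$-net of the unit ball with at most $(3N)^m$ points. Project each rule's price onto the current box. Some net rule earns within $O(1/N)$ of the benchmark per period.

Run exponential weights on these rules with uniform shock probability $\gamma\le1/2$. Estimate revenue at $t$ by $\hat\rho_i^T\phi(t)$, as in step 5. The estimates are bounded by $\ell^2/\gamma$, have weighted second moment at most $2\ell$, and have bias at most $\ell^2N^{-3}/\gamma$. With learning rate $\gamma/\ell^2$, the second-order exponential weights bound gives regret
$$O\big(m\ell^2\log(3N)/\gamma+\gamma N\big).$$
Choose $\gamma=\min\{1/2,\sqrt{m/N}\}$ when $m\le N$. For $m>N$ the claim is trivial.

For the lower bound, use (7) with $g(u)=u$, coordinate vectors $x_j$, and
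$$n=\min\{m,\lfloor N^{1/3}\rfloor\},\qquad c^2=\tfrac1{24}\sqrt{n/N}.$$
For every label vector $\chi$, the rule $\theta=c\chi$ has norm at most one and earns $1/4+\beta c^2$ per period. For uniform labels and $n\ge576$, Lemma 4 gives $\mathrm EY\le\beta c^2N/2$. The average regret is therefore at least $\beta\sqrt{nN}/48$. □

*Proof of Proposition 2.* We use the Hermite calculation for single-index models, as in [DPLB24]. Put $h_j=\mathrm{He}_j/\sqrt{j!}$ and
$$\lambda_j^2=(1-\sigma^2)^j\,\mathrm E_\chi\Big(\int h_j\,d\mu_\chi\Big)^2.$$
The moment conditions give $\lambda_j=0$ for $1\le j<l$, and $\lambda_j^2=O(\delta^2)$ for $l\le j<2l$. Cramér's bound $|h_j(z)|\le1.09e^{z^2/4}$ gives $\lambda_j^2=O(1)$ uniformly in $j$.

Let $J=m^{1/(2l)}$. The degree-at-most-$J$ part of the likelihood ratio has squared norm
$$\mathrm E_{\theta,\theta'}\Big[\Big(1+\sum_{j\ge1}\lambda_j^2\langle\theta,\theta'\rangle^j\Big)^n\Big]_{\le J}.$$
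Here $\theta,\theta'$ are independent uniform unit vectors, and the bracket retains powers at most $J$. For $s\le J$, we have $0\le\mathrm E\langle\theta,\theta'\rangle^s\le(J/m)^{s/2}$. All coefficients are nonnegative, so the squared norm is at most
$$\exp\Big(O(n)\big[\delta^2(J/m)^{l/2}+(J/m)^l\big]\Big)=\exp\big(O(m^{-1/2})\big).$$
Subtract the constant term and apply Cauchy–Schwarz. □

### A.4 Lemmas

**Lemma 1** (Local expansions). *The parameters $\delta_0,\varsigma$, $L=O(\log N)$ and $M=N^{O(1)}$ can be chosen so that $\|C_{e,\alpha}(w)\|\lesssim1$ always. Moreover, for each feasible $\theta$, with probability at least $1-1/N$ the pool contains $e^*$ such that*
$$\mathrm E_w\Big\|\sum_\alpha C_{e^*,\alpha}(w)(X\theta)^\alpha-\Phi(\psi_w(X\theta))\Big\|\lesssim N^{-3}.$$

*Proof.* Distances between points are measured in the sup norm. Bernstein's bound on polynomial growth gives $\|\Phi\|\le\ell^2\exp(O(K\sqrt{\delta_0}))$ within complex distance $\delta_0$ of the cube. Choose a constant $\delta_0$ that makes the exponential factor $O(N^\kappa)$.

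Next choose a constant $\tau_0\in(0,1)$ such that every $\psi_w$ is holomorphic, and varies by at most $\delta_0/2$, on each polydisc of radius $\tau_0$ centered in $[-1,1]^q$. This is possible because the price boxes have sides at least $h$. Put
$$L=\lfloor\kappa\log N/\log(2/\tau_0)\rfloor.$$
Cauchy's estimates, followed by expansion of $(u-u_e)^\alpha$, give $\|C_{e,\alpha}\|\lesssim(2/\tau_0)^L\lesssim1$.

Choose a constant $\eta\le\tau_0/2$ with $(\eta/\tau_0)^{L+1}\le N^{-3}$. Suppose $\|X(\theta_e-\theta)\|_\infty\le\eta$. Then $u_e$ is within $\eta$ of $X\theta$. Feasibility ensures that the coefficients are not set to zero, and the Taylor remainder is $\lesssim N^{-3}$.

Finally, put $\varsigma^2=\eta^2/(2\log(4qN^3))$ and
$$\mathcal S=\{z:\Pr\nolimits_X(\|Xz\|_\infty>\eta)\le N^{-3}\}.$$
The Gaussian tail bound and Markov's inequality give $\Pr(\theta_e\in\mathcal S)\ge1/2$. Since $\mathcal S$ is symmetric,
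$$\Pr(\theta_e-\theta\in\mathcal S)=e^{-\|\theta\|^2/(2\varsigma^2)}\,\mathrm E\big[1_{\mathcal S}(\theta_e)\cosh(\theta^T\theta_e/\varsigma^2)\big]\ge\tfrac12e^{-1/(2\varsigma^2)}.$$
Thus $M=\lceil2e^{1/(2\varsigma^2)}\log N\rceil=N^{O(1)}$ suffices. On the exceptional features, of probability at most $N^{-3}$, the error is $\lesssim1$. □

**Lemma 2** (Block identity). *Equation (2) holds for every orthogonal projection $P$ that fixes $\mathbf 1$.*

*Proof.* Degree zero is immediate. Otherwise put
$$U_j=\langle v_\theta,f_j\rangle,\quad U'_j=\langle v_\theta,f'_j\rangle,\quad a_j=\langle v_\theta,Pf_j\rangle,\quad a'_j=\langle v_\theta,Pf'_j\rangle.$$
Then $U_jU'_j=U:=(X\theta)^\alpha$ for every $j$. Using $aa'-(b-a)(b'-a')=ab'+ba'-bb'$, the left side of (2) becomes
$$\sum_{j=1}^l\big(a_{j-1}U'_{j-1}+U_ja'_j-U\big)-\sum_{j=1}^{l-1}\big(a_jU'_j+U_ja'_j-U\big).$$
This telescopes to $(a_0+a'_l-1)U$, and $a_0=a'_l=1$. □

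**Lemma 3** (Pessimistic estimates). *Suppose $\hat R_e$ is computed from an epoch of length $n$ with shock probability $\gamma$. For every fixed pool,*
$$\mathrm E\sup_{e,\ y\in\mathcal Y}\big(\hat R_e(y)-R_e(y)\big)\lesssim\gamma.$$
*Moreover, the bound $\Lambda$ in the proof of Theorem 1 can be chosen with $\mathrm E\Lambda^2\lesssim1$.*

*Proof.* Both the supremum and $\Lambda$ are always $\lesssim1/\gamma$. It therefore suffices to prove the corresponding bounds for a fixed $e$, with failure probability $O(N^{-3}/M)$. The logarithms that this introduces are $\lesssim1$.

**Sampling of features.** The map $J_P$ is a self-adjoint contraction in Frobenius norm. Hence
$$\sum_i\rho(w_i)^Ts_e(y,w_i)-nR_e(y)=\Big\langle\sum_i(\Gamma_i-\mathrm E\Gamma_i),J_P(y)\Big\rangle,$$
where $\Gamma_i$ is a linear combination of the matrices $T_\alpha(X_i)$, with coefficients depending only on $w_i$. The $\Gamma_i$ are i.i.d., do not involve $P$, and have norm $\lesssim1$. By bounded differences, this term is $\lesssim\sqrt n\le2\gamma n$, uniformly in $y$ and $P$.

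**Revenue noise.** Condition on the earlier epochs and on all $w_i$ in this epoch. This fixes $P$ and every price distribution in the epoch, because their updates do not use the epoch's realized prices or revenues. The vectors
$$\xi_i=\Sigma_i^{1/2}(\hat\rho_i-\bar\rho_i)$$
are therefore independent and centered. They satisfy $\mathrm E\xi_i\xi_i^T\preceq I$ and $\|\xi_i\|\le2\ell/\sqrt\gamma$.

Stack them into $\xi\in\mathbb R^{n\ell}$, and define the linear map
$$Ay=\big(\Sigma_i^{-1/2}s_e(y,w_i)\big)_i=\big(\langle A_b,y\rangle\big)_{b\le n\ell}.$$
Each $A_b$ has norm $\lesssim\gamma^{-1/2}$. By (5), it remains to prove
$$\sup_{y\in\mathcal Y}\Big[\langle\xi,Ay\rangle-\frac\gamma2\|Ay\|^2\Big]\lesssim\gamma n.\tag{10}$$
Put $H=\lceil4\gamma^2n\rceil$ and
$$Z_z=\sup\{\langle\xi,Ay\rangle:y\in\mathcal Y,\ \|Ay\|\le z\}.$$
We claim that
$$\mathrm EZ_z\lesssim z\sqrt H+\gamma n.\tag{11}$$
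If $m^3>n$, this follows from $\mathrm EZ_z\lesssim\mathrm E\|A^*\xi\|\lesssim\sqrt{n/\gamma}\lesssim\gamma n$. Suppose from now on that $m^3\le n$.

Let $\Pi$ project onto the top $H$ left singular vectors of $A$, and put $\tilde A=(I-\Pi)A$. The squared singular values of $A$ sum to $\lesssim n/\gamma$. Thus
$$\|\tilde Ay\|^2\lesssim\frac n{\gamma H}\|y\|^2.\tag{12}$$
Each row $\tilde A_b$ is obtained from $A_b$ by projecting away the corresponding right singular vectors, so $\|\tilde A_b\|\le\|A_b\|$. It is also a linear combination of the original rows, so it has the block diagonal form imposed by $J_P$. Since $\mathrm E\|\Pi\xi\|^2\le H$, trace norm duality gives
$$\mathrm EZ_z\le z\sqrt H+2(L+1)\,\mathrm E\|\tilde A^*\xi\|_{\rm op}.\tag{13}$$

Because $\xi$ has covariance at most $I$, the matrix variances of $\tilde A^*\xi$ are bounded by $\sum_b\tilde A_b\tilde A_b^T$ and $\sum_b\tilde A_b^T\tilde A_b$. We bound them one block at a time.

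*The $P$ block* has size at most $(m+1)(d+1)\times(d+1)$. Fix a unit vector on one side. Apply (12) to its outer products with an orthonormal basis of the other side, and sum. Both variances are $\lesssim mdn/(\gamma H)$.

*In the $P^\perp$ block,* mixing the rows by the contraction $I-\Pi$ cannot increase either variance. We may therefore use $A_b$ in place of $\tilde A_b$. This block of $A_b$ is a sum of $\lesssim1$ terms
$$a\,(x\otimes P^\perp f)(P^\perp f')^T,\qquad|a|\lesssim\gamma^{-1/2},\quad\|x\|\le1,$$
where $f,f'$ are partial products from the corresponding period. Let $\Omega=\sum ff^T$ be the matrix in step 1 of the algorithm. By Cauchy–Schwarz and $xx^T\preceq I$, both variances are
$$\lesssim\frac1\gamma\|P^\perp\Omega P^\perp\|_{\rm op}\le\frac{\mathrm{tr}\,\Omega}{\gamma d}\lesssim\frac n{\gamma d}.$$

Our parameter choices give
$$\frac{md}H+\frac1d\le3m^{3/8}n^{-1/8}=24\gamma^3n.$$
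The matrix variance is therefore $\lesssim\gamma^2n^2$. Each period's summand has norm $\lesssim1/\gamma\le4\gamma n$. The row and column spaces involved have dimension $\lesssim n$, since each $A_b$ has rank $\lesssim1$. Matrix Bernstein and (13) prove (11).

Now apply Talagrand's inequality, with variance at most $z^2$ and terms $\lesssim1/\gamma$. Take a union bound over the $\lesssim1$ dyadic radii $z\ge1$ needed to cover $A\mathcal Y$. With the required probability, simultaneously for all $y\in\mathcal Y$,
$$\langle\xi,Ay\rangle\lesssim(1+\|Ay\|)\sqrt H+\gamma n.$$
Subtracting $\frac\gamma2\|Ay\|^2$ and maximizing gives $\lesssim H/\gamma+\gamma n\lesssim\gamma n$. This proves (10).

**The bound on $\Lambda$.** The gradient of the linear part of $\hat R_e$ is an average of conditionally independent terms. Their means have norm $\lesssim1$, and the terms have norm $\lesssim1/\gamma$. By bounded differences, the average has norm $\lesssim1+1/(\gamma\sqrt n)\lesssim1$ with the required probability.

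All other terms of $G_{e,i}$ have values and supergradients $\lesssim1$. Indeed, each inverse design matrix is multiplied by its own shock probability, and this product is at most $I$. □

**Lemma 4** (Independent labels). *In the market (7), suppose that the labels are independent uniform signs, independent of the features, and that $n^2\le N$. Every policy satisfies*
$$\mathrm EY_+\le6\beta c^2N\,\frac{c^2\sqrt N+1}{\sqrt n}.$$

*Proof.* We may reveal all feature vectors and each arriving type to the policy. Write $g_i=g(4p_i-3)$. If $Y>0$, Cauchy–Schwarz gives $\sum_ig_i^2\le4c^2N$. Stop the run just before this budget would be exceeded. Let $W_j$ be the sum of $g_i$ over the completed periods of type $j$. Then
$$Y_+\le2\beta c\,|\langle\chi,W\rangle|.$$

The likelihood factors over types, so the labels remain independent given the history. Let $b$ be their vector of posterior means. It is a martingale starting at zero.

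The coefficient of the label in the purchase probability has modulus at most $4\beta c|g_i|$. The purchase indicator has conditional variance at least $7/64$. The conditional variance of the update to $b$ equals the squared covariance of the label and the indicator, divided by the variance of the indicator. It is thus at most
$$\tfrac{64}7(4\beta cg_i)^2\le c^2g_i^2/4.$$
At the stopping time, it follows that $\mathrm E\|b\|^2\le c^4N$.

Let $N_j$ count arrivals of type $j$ over the full horizon. Since $\sum_j\mathrm{Var}\,N_j\le N$,
$$\mathrm E\max_jN_j\le N/n+\sqrt N\le2N/n.$$
Hence $\mathrm E\|W\|^2\le8c^2N^2/n$. Given the stopped history, the second moment of $\langle\chi,W\rangle$ is at most $(\|b\|^2+1)\|W\|^2$. Cauchy–Schwarz now gives
$$\mathrm E|\langle\chi,W\rangle|\le\sqrt{c^4N+1}\,\sqrt{8c^2N^2/n},$$
which proves the lemma. □
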